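# A subexponential bound for complementary path-following in random Leontief economies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the length of a homotopy path to a Leontief economy equilibrium when the utility coefficients are random. If the barrier in the homotopy of Dang, Ye and Zhu is placed on a single good, then its primary path is a Lemke–Howson path. For $n$ traders with independent uniform or (shifted) normal coefficients, we prove that all $n$ of these paths have at most $\exp(O(n/\log n))$ pivots and turning points, with probability $1-\exp(-\Omega(\sqrt n))$. For an $n\times n$ bimatrix game we prove the bound $\exp(O(n\log\log n/\log n))$ with the same probability. There, only the player whose label is dropped needs random payoffs; the other may have any fixed nondegenerate matrix. The bounds do not cover the path with a barrier on every good, and they are not bounds on the expected length.

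## 1 Introduction

A pairing Leontief economy has $n$ traders and $n$ divisible goods. Trader $i$ owns the single unit of good $i$ and values a bundle $x_i$ at
$$\min_{j:\ a_{ij}>0}\ \frac{x_{ij}}{a_{ij}},$$
where $A=(a_{ij})$ is the Leontief coefficient matrix. At equilibrium prices, every trader can buy an optimal bundle with the revenue from his or her own good, and no good is oversold. These economies encode bimatrix games [7], so that computing an equilibrium is PPAD-hard [5].

On random data, path-following methods nevertheless work well. Dang, Ye and Zhu [10] followed an interior-point path on random instances with up to 2000 traders. Their path often turned back, but the number of steps grew roughly linearly in $n$. The Lemke–Howson method [12] is also fast in experiments on random games [8], although its paths can be exponentially long [15]. It is natural to ask whether the randomness of the data provably shortens such a path. To our knowledge, no bound of the form $2^{o(n)}$ has been available for a prescribed Lemke–Howson path with uniform or normal data.

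In this paper, we prove such a bound. We move the whole barrier of the homotopy in [10] to one good, and observe that the primary path becomes the Lemke–Howson path that drops the label of this good. The following statements then hold with high probability.

- With independent uniform or shifted normal coefficients, each of the $n$ paths has at most $\exp(O(n/\log n))$ pivots and turning points.
- In a bimatrix game where one player has such payoffs and the other has any fixed nondegenerate matrix, each path that drops a label of the first player has at most $\exp(O(n\log\log n/\log n))$ pivots.
- If a matrix with entries in $[-1,1]$ is perturbed by normal noise whose standard deviation tends to infinity, however slowly, then the paths of the resulting economy have $2^{o(n)}$ pivots.

These bounds are far from the polynomial growth seen in experiments. Their content is that the path explores a subexponential part of a polytope which, for normal games, has exponentially many equilibria on average [13].

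Several earlier results are related. Bárány, Vempala and Vetta [3] showed that a random game has an equilibrium with supports of size two with high probability. Collevecchio et al. [9] obtained expected polynomial time for random win-lose games at most densities. Both works search over supports and do not follow a path. Savani and von Stengel [16] analyzed the Lemke–Howson method on random permutation games. Boodaghians et al. [4] proved that games remain PPAD-hard, under randomized reductions, when small constant noise is added. Attias et al. [2] gave a smoothed analysis of a homotopy method with a bound exponential in the dimension.

The proof rests on one feature of the path. It does not depend on the coefficients of the barrier good until that good is sold out, and then it stops. A long path must spread out, because a small region of a random polytope contains few vertices. A path that spreads out meets an independent random constraint. Setting constraints aside is a familiar device in linear programming; see, e.g., Clarkson [6]. The probabilistic tools, namely nets, Sudakov's inequality and Gaussian concentration, are standard [11, 18].

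## 2 Characterization of an equilibrium and the random model

Let $A>0$, let $e$ be the vector of all ones, and let $U$ and $Y$ be the diagonal matrices of vectors $u$ and $y$. Define the polytope
$$\mathcal P=\{u\in R^n:\ u\ge0,\ \ y:=e-A^Tu\ge 0\}. \tag{1}$$
Column $j$ of $A$ gives the supply constraint of good $j$.

**Theorem 1** *(Ye [19]) Let $u\in\mathcal P$ satisfy $u\ne0$ and $u^Ty=0$. Then the Perron–Frobenius eigenvector $p$ of $UA$ is an equilibrium price vector, and $u$ is the vector of equilibrium utilities.*

We call $\mathcal P$ *nondegenerate* if at most $n$ of its inequalities are tight at any point. For $\gamma\ge0$, the map
$$u\mapsto \frac{u}{1+\gamma e^Tu} \tag{2}$$
takes the polytope of $A$ onto that of $A+\gamma ee^T$. It preserves the direction of $u$ and the set of tight inequalities. Thus, adding a constant to all coefficients does not affect any pivoting sequence considered below.

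**Assumption 1** *$A=B+\gamma ee^T$, where $\gamma$ is any number making $A$ positive, and $B=M+\Xi$ is as follows.*

*(a) The entries of $\Xi$ are independent copies of a mean-zero variable $\xi$. The density of $\xi$ is at most $K$, and $\xi$ is a $K$-Lipschitz function of a standard normal variable.*

*(b) $M$ is deterministic and $|m_{ij}|\le 1/s$, where $s_0\le s\le n^{1/4}$.*

Here $s_0$ is a sufficiently large constant depending only on $K$; in particular, $n$ is large. The letters $c$ and $\kappa$ denote small and large positive constants that depend only on $K$ and may change from line to line. Norms of vectors are Euclidean, and norms of matrices are operator norms.

Standard normal entries satisfy (a). So do the uniform entries on $[0,1]$ used in [10]: take $\gamma=1/2$ and $\xi=\Phi(g)-1/2$, where $g$ is standard normal with distribution function $\Phi$. In both cases $M=0$, and any $s$ in the stated range may be used.

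Under Assumption 1, $\mathcal P$ is almost surely nondegenerate. Indeed, a degenerate point with $k$ positive coordinates would put $k+1$ independent, absolutely continuous points of $R^k$ on one hyperplane. The same argument applies when one supply constraint is deleted. We ignore these null events.

## 3 Homotopy and the primary path

For a nonzero weight vector $w\ge0$, consider the system
$$\begin{array}{rcl} UAp&=&tp,\\ Yp&=&(1-t)w,\\ A^Tu+y&=&e,\\ u,y,p&\ge&0.\end{array} \tag{3}$$
With $w=e$, this is the homotopy of [10] without its small perturbation. We fix a good $h$ and take $w=e_h$, the $h$th unit vector.

Recall the symmetric form of the Lemke–Howson construction; see [12, 16]. If $\mathcal P$ is nondegenerate, then the points of $\mathcal P$ with
$$u_jy_j=0\qquad\text{for all } j\ne h \tag{4}$$
form disjoint paths and cycles of edges. The component of the origin is a path $\Gamma_h$. Its other end satisfies the hypotheses of Theorem 1, and $u_hy_h>0$ between its ends. Let $L_h$ be its number of edges, that is, the number of pivots.

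**Theorem 2** *Let $A>0$, let $\mathcal P$ be nondegenerate, and let $w=e_h$. The solutions of (3) with $0<t<1$ correspond one-to-one to the points $u\in\mathcal P$ that satisfy (4) and $u_hy_h>0$, with $t$ equal to the spectral radius of $UA$. Along $\Gamma_h$, the parameter $t$ moves continuously from $0$ to $1$ and reverses its direction at most $n^2L_h$ times.*

**Proof** In a solution with $0<t<1$ we have $p_hy_h>0$, so that $Ap>0$. Hence $u$ and $p$ have the same support, which gives (4) and $u_hy_h>0$. On this support $UA$ is a positive matrix, so $p$ is its Perron–Frobenius eigenvector and $t$ is its spectral radius. Summing the equations $UAp=tp$ gives
$$y^Tp=(1-t)\,e^Tp, \tag{5}$$
and therefore $e^Tp=1$.

Conversely, let $u\neq0$ satisfy (4), and let $(t,p)$ be the Perron–Frobenius pair of $UA$ with $e^Tp=1$. Then $t>0$, and $p$ has the same support as $u$. So $y_jp_j=0$ for $j\ne h$, and (5) gives $y_hp_h=1-t$. Thus (3) holds, with $t<1$ if $u_hy_h>0$ and $t=1$ otherwise. The spectral radius is continuous in $u$ and vanishes at the origin.

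In the interior of an edge, $u$ is an affine function of a parameter $\theta$, and the simple eigenvalue $t(\theta)$ is analytic. It satisfies $Q(\theta,t(\theta))=0$ for an irreducible factor $Q$ of the characteristic polynomial, of degree at most $n$. If $t$ is not constant, then $\partial Q/\partial\theta$ is a nonzero polynomial that vanishes wherever $t'(\theta)=0$. By Bézout's theorem there are at most $n(n-1)$ such points. So each edge splits into at most $n^2$ pieces on which $t$ is monotone. ∎

Thus, $\Gamma_h$ is the primary path of (3). Our main result is

**Theorem 3** *Under Assumption 1, for each good $h$,*
$$\Pr\left[L_h>\exp\left(\frac{\kappa n}{\log s}\right)\right]\le \kappa\exp\left(-\frac{cn}{s^2}\right).$$

Taking $s=n^{1/4}$ and summing over $h$, we have

**Corollary 1** *Let the entries of $A$ be independent and uniform on $[0,1]$, or independent standard normal up to a common shift. For large $n$, with probability at least $1-\exp(-c\sqrt n)$, each of $\Gamma_1,\dots,\Gamma_n$ reaches an exact equilibrium after at most $\exp(\kappa n/\log n)$ pivots and turning points.*

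Theorem 3 also gives a smoothed bound. Add independent normal noise of standard deviation $\sigma\ge s_0$ to any fixed matrix with entries in $[-1,1]$, and shift the result to make it positive. After division by $\sigma$, Assumption 1 holds with $s=\min\{\sigma,n^{1/4}\}$. If $\sigma\to\infty$, then $\max_hL_h=2^{o(n)}$ with high probability.

## 4 Connection to bimatrix game equilibria

Let $(C,R)$ be a game with positive $n\times n$ payoff matrices, where $C$ belongs to the row player. In the Leontief economy associated with this game in [7], the polytope (1) is the product of
$$\mathcal P_C=\{v\ge0:\ Cv\le e\}\qquad\text{and}\qquad \mathcal P_R=\{z\ge 0:\ R^Tz\le e\}.$$
The Lemke–Howson path that drops row $h$ is the component of the origin in the set defined by
$$z_i\,(1-(Cv)_i)=0\quad (i\ne h),\qquad v_j\,(1-(R^Tz)_j)=0\quad(\text{all } j). \tag{6}$$
It ends at a Nash equilibrium, up to the scaling of $v$ and $z$.

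**Theorem 4** *Let $A=C^T$ satisfy Assumption 1, and let $R>0$ be any fixed matrix for which $\mathcal P_R$ is nondegenerate. With probability at least $1-\kappa\exp(-cn/s^2)$, the Lemke–Howson path that drops row $h$ has at most*
$$\exp\left(\frac{\kappa n\log\log s}{\log s}\right)$$
*pivots. The same holds if $R$ is chosen after seeing all columns of $B$ except column $h$.*

In particular, suppose that $C$ and $R$ have independent uniform or normal entries. Applying Theorem 4 to each player shows that all $2n$ Lemke–Howson paths have at most $\exp(\kappa n\log\log n/\log n)$ pivots, with probability at least $1-\exp(-c\sqrt n)$.

## 5 Standard counting may not work

Average-case analyses of complementary pivoting for linear programs, such as [1, 17], bound the length of a path by the expected number of all almost complementary bases. For games, this number is at least the expected number of equilibria. McLennan and Berg [13] showed that the latter is exponential in $n$ for normal payoffs. We therefore need a property that distinguishes the primary path from the rest of the solution set.

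Let $b_j$ be column $j$ of $B$. A superscript $\circ$ on $B$, $M$ or $\Xi$ means that column $h$ is deleted, and $\mathcal P^\circ$ is the polytope (1) without the constraint of good $h$. We identify a nonzero vertex $u$ of $\mathcal P^\circ$ with its direction $x=u/\|u\|$, and call $x$ simply a *vertex*. Define
$$\lambda(x)=\max_{j\ne h}b_j^Tx,\qquad S(x)=\{i:\ x_i>0\},\qquad T(x)=\{j\ne h:\ b_j^Tx=\lambda(x)\}.$$
Since $u=x/(\lambda(x)+\gamma e^Tx)$, the set $T(x)$ consists of the tight supply constraints of $\mathcal P^\circ$. By nondegeneracy,
$$|S(x)|=|T(x)|, \tag{7}$$
and the pair $(S(x),T(x))$ determines $x$. The vertex satisfies the deleted constraint if and only if
$$b_h^Tx\le\lambda(x). \tag{8}$$
We call $x$ *almost complementary* if $S(x)\setminus\{h\}\subset T(x)$.

**Definition 1** *A blind sequence is a random finite sequence of distinct vertices such that the sequence and $B^\circ$ are jointly independent of $b_h$.*

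**Theorem 5** *Under Assumption 1, consider a blind sequence. Let*
$$N=\lceil\exp(\kappa n\log\log s/\log s)\rceil,$$
*or let $N=\lceil\exp(\kappa n/\log s)\rceil$ if its terms are always almost complementary. The probability that the sequence has at least $N$ terms, and that its first $N$ terms all satisfy (8), is at most $\kappa\exp(-cn/s^2)$.*

We prove Theorem 5 in the next two sections. It implies both main results.

**Proof of Theorem 3** Consider the points of $\mathcal P^\circ$ that satisfy (4). By nondegeneracy, a vertex in this set lies on one edge of the set if $u_h=0$, and on two otherwise. So the component of the origin is a path. By (2), the sequence of its nonzero vertices depends only on $B^\circ$. This sequence is blind, and its terms are almost complementary.

The path $\Gamma_h$ follows this path until it ends or the constraint of good $h$ becomes tight, and stops there. Hence the $L_h-1$ interior vertices of $\Gamma_h$ are the first $L_h-1$ terms of the sequence, and all of them satisfy (8). Apply Theorem 5. ∎

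**Proof of Theorem 4** Here $\mathcal P=\mathcal P_C$. In the same way, (6) defines a path from the origin in $\mathcal P^\circ\times\mathcal P_R$. List the distinct nonzero $v$-components of its vertices in order of first appearance. The list depends only on $B^\circ$ and $R$, so it is blind.

For a given vertex $v$ of $\mathcal P^\circ$, including $v=0$, conditions (6) force $n-1$ specified inequalities of $\mathcal P_R$ to be tight. At most two vertices $z$ can do this. So, if the Lemke–Howson path has $L$ edges, then its $L$ vertices before the last have at least $L/2-1$ distinct nonzero $v$-components. These form an initial segment of the list and satisfy (8). By Theorem 5, $L<2N+2$ with the stated probability. ∎

## 6 A small cell contains few vertices

We use the following facts. For a bounded set $X$, let $\omega(X)=E\sup_{x\in X}g^Tx$, where $g$ is a standard normal vector.

**(F1)** (Sudakov; see [18, Section 7.4].) $X$ can be covered by at most $\exp(\kappa\,\omega(X)^2/\epsilon^2)$ balls of radius $\epsilon$.

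**(F2)** (See [18, Theorem 4.4.5].) A fixed submatrix of $\Xi$ with at most $k$ rows and $k$ columns has norm at most $\kappa\sqrt k+\tau$, except with probability $2e^{-c\tau^2}$. This applies because $\xi$ is centered and sub-Gaussian.

**(F3)** (See [14, Theorem 1.2].) If $x$ is a unit vector and $\xi_1,\dots,\xi_n$ are independent with densities at most $K$, then $\sum_ix_i\xi_i$ has density at most $\sqrt2K$.

**(F4)** (Gaussian concentration; see [11, Chapter 1].) If $f$ is $K$-Lipschitz, then $\Pr[f(g)\le Ef(g)-\tau]\le e^{-\tau^2/(2K^2)}$.

All events in this section depend only on $B^\circ$. We use two scales,
$$r=s^{-1/2}\qquad\text{and}\qquad\rho=s^{-1/4}.$$

**Lemma 1** *Except with probability $\kappa\exp(-cn/s^2)$,*
$$\|\Xi^\circ\|\le\kappa\sqrt n\qquad\text{and}\qquad|\lambda(x)|\le3\sqrt n/s\ \text{ for every vertex } x. \tag{9}$$

**Proof** The first bound follows from (F2) with $\tau=\sqrt n$. Next, apply (F2) with $\tau=\sqrt{kn}/s$ to every $k\times k$ submatrix of $\Xi^\circ$. Since $n/s^2\ge\sqrt n$, the total failure probability is at most
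$$\sum_{k\ge1}2n^{2k}e^{-ckn/s^2}\le\kappa e^{-cn/(2s^2)}.$$
At a vertex with $|S|=|T|=k$ we have $B_{ST}^Tx_S=\lambda(x)e$. Also $\|M_{ST}\|\le k/s$. Therefore,
$$|\lambda(x)|\sqrt k\le\kappa\sqrt k+\sqrt{kn}/s+k/s.$$
Dividing by $\sqrt k$ gives $|\lambda(x)|\le\kappa+2\sqrt n/s\le3\sqrt n/s$. ∎

Let $Z=\{(x,\lambda)\in R^n\times R:\ \|x\|=1,\ |\lambda|\le3\sqrt n/s\}$. To a point of $Z$ we attach the slacks
$$\eta_j=\lambda-b_j^Tx\qquad(j\ne h).$$
When (9) holds, we regard each vertex $x$ as the point $(x,\lambda(x))$ of $Z$.

**Lemma 2** *There is a deterministic partition of $Z$ into at most $\exp(\kappa n/s)$ parts such that, when (9) holds, any two points of one part satisfy*
$$\|\eta-\eta'\|\le\kappa\sqrt n\,\big(r+\|x-x'\|\big). \tag{10}$$

**Proof** The image $X$ of the unit sphere under $(M^\circ)^T$ has $\omega(X)=E\|M^\circ g\|\le n/s$. By (F1), it splits into at most $\exp(\kappa n/(s^2r^2))=\exp(\kappa n/s)$ sets of diameter at most $r\sqrt n$. The range of $\lambda$ splits into at most $n$ intervals of length at most $r$. Take the common refinement of the two induced partitions of $Z$. Within a part,
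$$\|\eta-\eta'\|\le\sqrt n\,|\lambda-\lambda'|+\|(M^\circ)^T(x-x')\|+\|\Xi^\circ\|\,\|x-x'\|,$$
which gives (10). ∎

For a vertex $x$, define
$$I(x)=\{i:\ x_i>\rho/\sqrt n\}\subset S(x),\qquad J(x)=\{j\ne h:\ \eta_j\le\rho\}\supset T(x).$$
The sets $S(x)\setminus I(x)$ and $J(x)\setminus T(x)$ record the inequalities that are nearly tight without being tight.

**Lemma 3** *Let $d=\kappa_1n/\log s$, with $\kappa_1$ a sufficiently large constant. The probability that (9) holds and some vertex violates*
$$|S(x)\setminus I(x)|+|J(x)\setminus T(x)|\le d \tag{11}$$
*is at most $e^{-n}$.*

**Proof** By (7), the left side of (11) equals $|J(x)|-|I(x)|$. Fix sets $I$ and $J$ with $l:=|J|>|I|+d$.

Consider the points of $Z$ with $|x_i|\le\rho/\sqrt n$ for all $i\notin I$. For these points, the part of $x$ outside $I$ has norm at most $\rho$. The unit ball of $R^I$ can be covered by $(3/\rho)^{|I|}$ balls of radius $\rho$. So these points split into at most $(3/\rho)^{|I|}$ classes within which $\|x-x'\|\le4\rho$. Intersect the classes with the parts of Lemma 2, and choose a representative in each nonempty intersection. The representatives are deterministic.

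Suppose that (9) holds and that a vertex $x$ has $I(x)=I$ and $J(x)=J$. Then $\|\eta_J\|\le\rho\sqrt n$. By (10) and $r\le\rho$, its representative $(x',\lambda')$ has
$$\|\eta'_J\|\le\kappa\rho\sqrt n. \tag{12}$$
For a fixed representative, the $l$ coordinates of $\eta_J'$ are independent, and by (F3) their densities are at most $\sqrt2K$. A ball of radius $a$ in $R^l$ has volume at most $(\kappa a/\sqrt l)^l$. Thus, (12) has probability at most
$$\big(\kappa\rho\sqrt{n/l}\,\big)^l\le\kappa^n\rho^l,$$
where we used $(n/l)^l\le e^n$ and enlarged $\kappa$.

We sum over the representatives and over at most $4^n$ pairs $(I,J)$. Since $l-|I|>d$, the total is at most
$$\kappa^n\rho^{\,d}=\kappa^ne^{-\kappa_1n/4},$$
with $\kappa$ independent of $\kappa_1$. This is at most $e^{-n}$ when $\kappa_1$ is large. ∎

A *cell* is a set of vertices that lie in one part of the partition of Lemma 2 and in one ball of radius $r$.

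**Lemma 4** *Suppose that (9) holds and every vertex satisfies (11). Then each cell contains at most $\exp(\kappa n\log\log s/\log s)$ vertices, of which at most $\exp(\kappa n/\log s)$ are almost complementary.*

**Proof** Fix a vertex $x$ of the cell, with sets $S,T,I,J$. Let $x'$ be another, with sets $S',T'$. Then $\|x-x'\|\le2r$, and $\|\eta-\eta'\|\le\kappa r\sqrt n$ by (10). Hence the sets
$$E_1=\{i:\ |x_i-x_i'|>\rho/\sqrt n\},\qquad E_2=\{j\ne h:\ |\eta_j-\eta_j'|>\rho\}$$
satisfy
$$|E_1|+|E_2|\le q:=\kappa nr^2/\rho^2=\kappa n/\sqrt s.$$
Since $s_0$ is large, $d+q\le n$.

If $i\in S\setminus S'$, then $x_i'=0$. If $j\in T'\setminus T$, then $\eta_j'=0$. Therefore,
$$S\setminus S'\subset(S\setminus I)\cup E_1,\qquad T'\setminus T\subset(J\setminus T)\cup E_2. \tag{13}$$
By (7), (11) and (13),
$$|S'\setminus S|+|T\setminus T'|=|S\setminus S'|+|T'\setminus T|\le d+q.$$
So $(S',T')$ differs from $(S,T)$ in at most $2(d+q)$ of $2n$ positions. The number of possibilities is at most
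$$\exp\left(2(d+q)\Big(1+\log\frac{n}{d+q}\Big)\right)\le\exp\left(\frac{\kappa n\log\log s}{\log s}\right).$$

For the second bound, take both $x$ and $x'$ almost complementary. By (7), $T\setminus S$ has at most one element. If $j\in T\setminus T'$, then $j\notin S'$, because $j\ne h$ and $S'\setminus\{h\}\subset T'$. So $j$ belongs to $S\setminus S'$ or to $T\setminus S$. Together with (13), this shows that $T$ and $T'$ differ only within
$$\big[(S\setminus I)\cup(J\setminus T)\cup(T\setminus S)\big]\cup E_1\cup E_2.$$
The set in brackets does not depend on $x'$ and has at most $d+1$ elements.

Given $T'$, the set $S'$ is either $T'$ itself or $T'$ with one element replaced by $h$. This leaves at most $n$ choices. The number of possible $x'$ is thus at most
$$n\,2^{d+1}\sum_{l\le q}\binom nl\ \le\ n\,2^{d+1}\exp\left(\frac{\kappa n\log s}{\sqrt s}\right)\ \le\ \exp\left(\frac{\kappa n}{\log s}\right). \tag{14}$$
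∎

## 7 A long path meets the deleted constraint

By Lemma 4, a long sequence of vertices cannot be covered by few small balls. We now show that such a sequence is unlikely to satisfy an independent constraint.

**Lemma 5** *Let $X$ be a fixed finite set of unit vectors that cannot be covered by $\exp(n/\sqrt s)$ or fewer balls of radius $r$. Let $\zeta\in R^n$ have independent entries distributed as $\xi$. Then*
$$\Pr\Big[\max_{x\in X}\zeta^Tx\le4\sqrt n/s\Big]\le\exp(-cn/s^2).$$

**Proof** By (F1),
$$\omega(X)\ge c\,r\,(n/\sqrt s)^{1/2}=c\sqrt n\,s^{-3/4}.$$
We pass from normal entries to random signs, and then to $\zeta$.

Write $g_i=\varepsilon_i|g_i|$, where the $\varepsilon_i$ are independent fair signs. The function
$$a\mapsto E\max_{x\in X}\sum_i\varepsilon_ia_ix_i$$
is convex, and it is even in each $a_i$. So its maximum on $[-\Lambda,\Lambda]^n$ is $\Lambda\,E\max_{x\in X}\varepsilon^Tx$. Take $\Lambda=4\sqrt{\log s}$, and split $g$ according to whether $|g_i|\le\Lambda$. By the Cauchy–Schwarz inequality,
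$$E\big[g_i^2;\ |g_i|>\Lambda\big]\le\sqrt6\,e^{-\Lambda^2/4}\le4s^{-4}.$$
Hence the large entries form a vector of expected norm at most $2\sqrt n/s^2$. It follows that
$$\omega(X)\le\Lambda\,E\max_{x\in X}\varepsilon^Tx+2\sqrt n/s^2.$$
Since $s_0$ is large, we obtain
$$E\max_{x\in X}\varepsilon^Tx\ge\frac{c\sqrt n}{s^{3/4}\sqrt{\log s}}\ge\frac{20K\sqrt n}{s}. \tag{15}$$

Let $F$ be the distribution function of $\xi$. We may generate $\zeta_i$ by drawing $\theta_i$ uniformly from $(0,1/2)$, and using $\varepsilon_i$ to choose between $F^{-1}(\theta_i)$ and $F^{-1}(\theta_i+1/2)$. Then
$$\zeta_i=\mu(\theta_i)+\varepsilon_i\Delta(\theta_i),$$
where $E\mu(\theta_i)=0$, and $\Delta(\theta_i)\ge1/(4K)$ by the bound on the density. Jensen's inequality in the variables $\theta_i$, together with (15), gives
$$E\max_{x\in X}\zeta^Tx\ \ge\ E\Delta(\theta_1)\cdot E\max_{x\in X}\varepsilon^Tx\ \ge\ 5\sqrt n/s.$$
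Finally, by Assumption 1, $\max_{x\in X}\zeta^Tx$ is distributed as a $K$-Lipschitz function of a standard normal vector. Apply (F4) with $\tau=\sqrt n/s$. ∎

**Proof of Theorem 5** By Lemmas 1 and 3, the hypotheses of Lemma 4 hold except with probability $\kappa\exp(-cn/s^2)$. Condition on $B^\circ$ and on the blind sequence. Assume that these hypotheses hold and that the sequence has at least $N$ terms. Let $X$ be the set of its first $N$ terms.

If $X$ could be covered by $\exp(n/\sqrt s)$ or fewer balls of radius $r$, it would be a union of at most $\exp(n/\sqrt s+\kappa n/s)$ cells. When the constant in the definition of $N$ is large enough, this contradicts the corresponding bound of Lemma 4. So Lemma 5 applies to $X$.

Let $\zeta$ be column $h$ of $\Xi$. Because the sequence is blind, the conditioning has not changed the distribution of $\zeta$. Column $h$ of $M$ has norm at most $\sqrt n/s$. Thus, if every $x\in X$ satisfies (8), then (9) gives
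$$\zeta^Tx\le\lambda(x)+\sqrt n/s\le4\sqrt n/s\qquad\text{for all }x\in X.$$
By Lemma 5, this has conditional probability at most $\exp(-cn/s^2)$. ∎

For normal coefficients, the same argument shows that the path has polynomial size at any fixed resolution.

**Theorem 6** *Let $B$ have independent standard normal entries, and fix $h$. With probability at least $1-2/n$, for every $\epsilon>0$, the directions of the interior vertices of $\Gamma_h$ can be covered by at most $n^{\kappa/\epsilon^2}$ balls of radius $\epsilon$.*

**Proof** Repeat the proof of Lemma 1 with $M=0$ and $\tau=\kappa\sqrt{k\log n}$. With probability at least $1-1/n$, every vertex has $\lambda(x)\le W:=\kappa\sqrt{\log n}$.

Take the blind sequence in the proof of Theorem 3. Let $X$ be its shortest initial segment with $\omega(X)>W+\sqrt{2\log n}$, if there is one. This segment depends only on $B^\circ$. By (F4), $\max_{x\in X}b_h^Tx>W$ except with conditional probability $1/n$, and then some vertex of $X$ violates (8).

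Thus, whether or not $X$ exists, the interior vertices of $\Gamma_h$ form an initial segment $X'$ with $\omega(X')\le W+\sqrt{2\log n}$, with probability at least $1-2/n$. Apply (F1). ∎

## 8 Concluding remarks

The results leave three questions open. First, the experiments in [8, 10] suggest polynomial path lengths, and we do not prove this. For $s=n^{1/4}$, every factor in our count for Theorem 3 is at most $\exp(O(n^{7/8}\log n))$, except the factor $2^d$ in (14). That factor comes from Lemma 3, which controls all vertices of the polytope. A better bound on the number of nearly tight inequalities along the path itself would improve the theorem.

Secondly, our failure probabilities are not small enough to give a subexponential bound on $E L_h$.

Thirdly, with $w=e$ in (3), every good influences the path from the start. There is then no independent constraint to set aside, and the length of that path on random data remains open.
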